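# Adaptive vs. fixed extrapolation weights for pairs of linear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reduced rank extrapolation (RRE), which is equivalent to GMRES on linearly generated sequences, adapts its weights to the initial residual. Its standard error bound is the ideal GMRES value $\Gamma_k$, the best reduction that weights fixed in advance can guarantee, and this bound can be arbitrarily pessimistic. We prove the following for every nonsingular complex matrix, in exact arithmetic and the Euclidean norm. If $k$ steps of RRE, applied to two sequences with common weights, reduce every pair of initial residuals by the factor $\psi$, then $\Gamma_{nk}\leqslant(ck^6\psi)^n$ for all $n\geqslant2k$, with an absolute constant $c$. For skew-Hamiltonian matrices one sequence suffices. A bound of the same form follows, with high probability, from a single joint run on the matrix and its transpose with Gaussian initial residuals. The quadratic delay is necessary: for every $k\geqslant10$, $\psi$ can be arbitrarily small while $\Gamma_m$ is arbitrarily close to 1 for all $m\leqslant k^2/10$.

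**Keywords:** Vector extrapolation, Krylov subspace methods, ideal GMRES, worst-case GMRES, polynomial preconditioning, nonnormal matrices, skew-Hamiltonian matrices.

## 1. Introduction

This work asks how much an extrapolation method gains by choosing its weights from the sequence to which it is applied. The method considered is the reduced rank extrapolation (RRE) of Eddy [3] and Mešina [14]. Sidi [18] showed that, for a linear system $Cx=b$, it produces the same approximations as the minimal residual Krylov subspace methods, such as GMRES of Saad and Schultz [17]. He also bounded the errors of RRE and, when $C$ has positive definite hermitian part, of minimal polynomial extrapolation in terms of the single quantity

$$\Gamma_k=\min\{\|p(C)\|:\ \deg p\leqslant k,\ p(0)=1\}. \tag{1.1}$$

This is the best reduction that can be guaranteed by weights that are fixed in advance, as they are in Chebyshev acceleration. The usual bounds based on eigenvalues, pseudospectra or the field of values are all bounds on $\Gamma_k$; see Embree [4]. It is therefore important to know what is lost in passing to $\Gamma_k$.

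Greenbaum and Trefethen [8] named (1.1) the ideal GMRES problem, and asked whether its value is attained by GMRES for some initial residual. This is so for normal matrices and for $k=1$, as shown by Greenbaum and Gurvits [7] and Joubert [10]. Counterexamples were given by Faber, Joubert, Knill and Manteuffel [5] and by Toh [19], who showed that the ratio of the worst-case residual to $\Gamma_k$ can be arbitrarily small. Further properties of the worst case were obtained by Faber, Liesen and Tichý [6]. In view of Toh's example, the natural question is how many more steps the fixed weights need. We know of no published bound of this kind that is independent of the order and the conditioning of $C$.

We determine the order of this delay when RRE is applied to two sequences with common weights. Let $\psi_k^{(2)}$ be the worst-case reduction factor for $k$ such steps, so that $\psi_k^{(2)}\leqslant\Gamma_k$. In Section 2 we identify $\psi_k^{(2)}$ with the ordinary worst-case factor of a skew-Hamiltonian matrix. In Section 3 we show that, for such matrices, two derivatives of the residual with respect to the initial residual control all powers of the residual polynomial. In Section 4 we deduce that, for every nonsingular $C$,

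$$\Gamma_{nk}\leqslant\big(ck^6\psi_k^{(2)}\big)^n,\qquad n\geqslant2k, \tag{1.2}$$

where $c$ is an absolute constant. We also show that one joint run on $C$ and $C^T$ with Gaussian data yields, with high probability, a bound of the same form, and a polynomial preconditioner that achieves it for every right hand side. Finally, in Section 5 we show that the threshold $2k$ in (1.2) cannot be lowered to $k/10$, that a quadratic delay persists for any fixed number of sequences, and that the transpose cannot be omitted from the random run.

Two limitations should be stated. First, our upper bounds use two sequences unless the matrix is skew-Hamiltonian. For one sequence and an unstructured matrix we prove only the lower bound. Second, the resulting comparison of iteration counts is sharp up to a constant factor for tolerances below $1/k$, but only up to a factor of order $\log^2k$ for a fixed tolerance.

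## 2. Adaptive vs. fixed weights

All vectors and matrices are complex, $(x,y)=x^*y$, and $\|\cdot\|$ denotes the Euclidean norm and the operator norm induced by it. The Frobenius norm is $\|\cdot\|_F$, and $\rho(\cdot)$ is the spectral radius. For $k\geqslant1$, $\pi_k$ is the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. The letters $c,c_1,c_2,\dots$ denote absolute constants, which we have not tried to optimize.

### 2.1. *Summary of the minimization properties*

Let $C$ be a nonsingular $N\times N$ matrix, put $A=I-C$, and generate $x_{j+1}=Ax_j+b$. Let $u=b-Cx_0$ be the initial residual. If $\sum_{j=0}^k\gamma_j=1$, then the residual of $\sum_{j=0}^k\gamma_jx_j$ is

$$\sum_{j=0}^k\gamma_jA^ju=p(C)u,\qquad p(\lambda)=\sum_{j=0}^k\gamma_j(1-\lambda)^j\in\pi_k. \tag{2.1}$$

RRE chooses the weights that minimize the norm of (2.1); see [18]. For any square matrix $M$ define

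$$\psi_k(M)=\max_{\|z\|=1}\ \min_{p\in\pi_k}\|p(M)z\|,\qquad \Gamma_k(M)=\min_{p\in\pi_k}\|p(M)\|. \tag{2.2}$$

If $\ell$ sequences with the same $A$ are stacked and RRE is applied to the result, they receive common weights. This is equivalent to the global GMRES method of Jbilou, Messaoudi and Sadok [9]. Its worst-case factor is

$$\psi_k^{(\ell)}(C)=\psi_k(C\oplus\cdots\oplus C)\quad(\ell\text{ summands}), \tag{2.3}$$

and $\psi_k^{(1)}(C)\leqslant\psi_k^{(2)}(C)\leqslant\cdots\leqslant\Gamma_k(C)\leqslant1$.

Restarting, or cycling, shows that

$$\psi_{jk}(M)\leqslant\psi_k(M)^j. \tag{2.4}$$

If $p\in\pi_k$ and $q\in\pi_n$, then $q(1-p)\in\pi_{nk}$. Hence

$$\Gamma_{nk}(M)\leqslant\Gamma_n(I-p(M)),\qquad p\in\pi_k. \tag{2.5}$$

Since $1-p(\lambda)=\lambda\varphi(\lambda)$ for a polynomial $\varphi$, the matrix $I-p(M)$ is $M$ preconditioned by $\varphi(M)$.

### 2.2. *Reduction to skew-Hamiltonian matrices*

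On $\mathbb C^{2N}$ define the antisymmetric bilinear form

$$\omega(y,z)=y^TJz,\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$

Since $J$ is unitary,

$$\|z\|=\max_{\|h\|=1}|\omega(h,z)|. \tag{2.6}$$

A matrix $M$ is called skew-Hamiltonian if $M^TJ=JM$. In this case $\omega(f(M)y,z)=\omega(y,f(M)z)$ for every polynomial $f$. Setting $y=z$ and using antisymmetry, we get $\omega(z,f(M)z)=0$. Therefore

$$\omega(f(M)z,\,g(M)z)=0\quad\text{for all polynomials } f,g \text{ and all } z. \tag{2.7}$$

This isotropy of the Krylov subspaces is well known in eigenvalue computations; see Mehrmann and Watkins [13].

The proof of the next lemma uses the duality behind the identity $\psi_k(C)=\psi_k(C^T)$ of [6].

**Lemma 2.1.** *The matrix $M=C\oplus C^T$ is skew-Hamiltonian, $\|f(M)\|=\|f(C)\|$ for every polynomial $f$, and $\psi_k(M)=\psi_k^{(2)}(C)$.*

**Proof.** The first two assertions are verified directly. For any square matrix $L$, the inner minimum in (2.2) is the distance from $z$ to $\operatorname{span}\{Lz,\dots,L^kz\}$. Thus

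$$\psi_k(L)=\max\{|y^Tz|:\ \|y\|,\|z\|\leqslant1,\ \ y^TL^jz=0,\ 1\leqslant j\leqslant k\}. \tag{2.8}$$

Let $L=L_1\oplus L_2$, and partition $y$ and $z$ accordingly, so that

$$y^TL^jz=y_1^TL_1^jz_1+y_2^TL_2^jz_2,\qquad j\geqslant0. \tag{2.9}$$

These numbers do not change if $(y_i,z_i)$ is replaced by $(ty_i,z_i/t)$, or by $(0,0)$ when one of the two vectors vanishes. We may thus arrange that $\|y_i\|=\|z_i\|$. The new vectors $y$ and $z$ have squared norm $\sum_i\|y_i\|\,\|z_i\|\leqslant1$, so they are admissible in (2.8). Now interchange $y_2$ and $z_2$ and replace $L_2$ by $L_2^T$. This preserves the norms and the numbers (2.9). Hence $\psi_k(L_1\oplus L_2)\leqslant\psi_k(L_1\oplus L_2^T)$, and equality follows by symmetry. □

## 3. Powers of a residual polynomial

In this section $M$ is skew-Hamiltonian. We consider a rule $z\mapsto p_z\in\pi_k$, defined near a point $z_0\in\mathbb C^{2N}$, whose coefficients are twice continuously differentiable in the real and imaginary parts of $z$. The residual that it produces is

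$$G(z)=p_z(M)z. \tag{3.1}$$

We denote the real derivatives of $G$ by $DG$ and $D^2G$, and assume that for some $\delta>0$

$$\|G(z_0)\|\leqslant\delta,\qquad\|DG(z_0)\|\leqslant\delta,\qquad\|D^2G(z_0)\|\leqslant\delta. \tag{3.2}$$

The last norm is the maximum of $\|D^2G(z_0)[h,h']\|$ over unit vectors $h,h'$. No bound is imposed on $p_z$ or its derivatives, and the norm of

$$B=p_{z_0}(M) \tag{3.3}$$

may be arbitrarily large.

Varying the vector in a relation $p_z(M)z=0$ is a standard device in the theory of locally linearly dependent operators; see Brešar and Šemrl [2]. Combined with (2.7), it gives the following quantitative statement.

**Lemma 3.1.** *If (3.2) holds, then $\rho(B)\leqslant\delta$, and there is a subspace $V$ of codimension at most $k$ such that*

$$\|B^nh\|\leqslant n\delta^n\|h\|\quad\text{for all } h\in V \text{ and all } n\geqslant1. \tag{3.4}$$

*The same is true of $B^*$, with another subspace.*

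**Proof.** Put $G_n(z)=p_z(M)^nz$, so that $G_1=G$. Let $\dot p_h$ be the derivative of $p_z$ in the direction $h$. It is a polynomial of degree at most $k$ that vanishes at 0. Since polynomials in $M$ commute,

$$DG_n(z)h=p_z(M)^nh+n\,\dot p_h(M)\,p_z(M)^{n-1}z. \tag{3.5}$$

Take $n=1$ in (3.5), and pair the result with $G_n(z)$ under $\omega$. The term containing $\dot p_h$ vanishes by (2.7). Moving $p_z(M)$ to the second argument in the other term, we obtain

$$\omega(h,\,G_{n+1}(z))=\omega(DG(z)h,\,G_n(z)) \tag{3.6}$$

for all $h$ and all $z$ near $z_0$. By (2.6), (3.2) and induction,

$$\|G_n(z_0)\|\leqslant\delta^n,\qquad n\geqslant1. \tag{3.7}$$

Next differentiate (3.6) in a direction $h'$, with $h$ fixed:

$$\omega(h,\,DG_{n+1}h')=\omega(D^2G[h,h'],\,G_n)+\omega(DG\,h,\,DG_nh').$$

At $z_0$ this gives $\|DG_{n+1}\|\leqslant\delta^{n+1}+\delta\|DG_n\|$. Consequently

$$\|DG_n(z_0)\|\leqslant n\delta^n,\qquad n\geqslant1. \tag{3.8}$$

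At $z_0$ put $q_h=\frac12(\dot p_h-\mathrm i\dot p_{\mathrm ih})$. The map $h\mapsto q_h$ is complex linear and takes values in a space of dimension $k$. Its kernel $V$ therefore has codimension at most $k$. By (3.5),

$$\tfrac12\big(DG_n(z_0)h-\mathrm i\,DG_n(z_0)(\mathrm ih)\big)=B^nh+n\,q_h(M)B^{n-1}z_0. \tag{3.9}$$

For $h\in V$, (3.4) follows from (3.8) and (3.9). For general $h$, (3.7)–(3.9) give $\|B^nh\|=O(n\delta^n)$ as $n\to\infty$, so that $\rho(B)\leqslant\delta$.

Finally, $B^TJ=JB$ implies $(B^*)^n\overline{Jh}=\overline{JB^nh}$. Thus $B^*$ satisfies (3.4) on $\overline{JV}$. □

Outside $V$ the powers of $B$ may remain large for arbitrarily many steps. The next lemma removes this transient with a polynomial whose degree does not depend on the size of the transient. The construction is that of balanced truncation, due to Moore [15].

**Lemma 3.2.** *Let $\rho(T)<1$, and suppose that each of the matrices*

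$$P=\sum_{j=0}^\infty T^jT^{*j},\qquad Q=\sum_{j=0}^\infty T^{*j}T^j$$

*has at most $k$ eigenvalues greater than 2, counted with multiplicity. Then for every $n\geqslant2k$ there is a monic polynomial $\chi$ of degree $n$, with all its zeros in $|\lambda|\leqslant1$, such that $\|\chi(T)\|\leqslant4^n$.*

**Proof.** Put

$$T_1=Q^{1/2}TQ^{-1/2},\qquad T_2=P^{-1/2}TP^{1/2},\qquad K=Q^{1/2}P^{1/2}.$$

Since $T^*QT=Q-I$ and $TPT^*=P-I$, both $T_1$ and $T_2$ have norm at most 1. Also $T_1K=KT_2$. Since $P\geqslant I$ and $Q\geqslant I$, every polynomial $\chi$ satisfies

$$\|\chi(T)\|=\|Q^{-1/2}\chi(T_1)KP^{-1/2}\|\leqslant\|\chi(T_1)K\|. \tag{3.10}$$

Each factor of $K$ has norm at most $\sqrt2$ on a subspace of codimension at most $k$. Hence the number $d$ of singular values of $K$ that exceed 2 is at most $2k$. Let the columns of $W$ be corresponding orthonormal right singular vectors, and put

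$$X=KW,\qquad K_0=K(I-WW^*),\qquad H=W^*T_2W.$$

Then $K=XW^*+K_0$, $\|K_0\|\leqslant2$ and $\|H\|\leqslant1$. Furthermore,

$$T_1X-XH=KT_2W-KWW^*T_2W=K_0T_2W,$$

and the right hand side has norm at most 2. By telescoping,

$$\|T_1^jX-XH^j\|\leqslant2j,\qquad j\geqslant0. \tag{3.11}$$

Now let $\chi(\lambda)=\lambda^{n-d}\det(\lambda I-H)=\sum_j\chi_j\lambda^j$. (If $d=0$, the determinant is 1 and $X$ is absent.) The zeros of $\chi$ lie in the closed unit disk, so $|\chi_j|\leqslant\binom nj$. Since $\chi(H)=0$, (3.11) gives $\|\chi(T_1)X\|\leqslant2\sum_jj|\chi_j|$. Also $\|\chi(T_1)K_0\|\leqslant2\sum_j|\chi_j|$. Therefore

$$\|\chi(T_1)K\|\leqslant2\sum_{j=0}^n(j+1)\binom nj=(n+2)2^n\leqslant4^n,$$

because $n\geqslant2$. The result follows from (3.10). □

**Theorem 3.3.** *Let $M$ be skew-Hamiltonian, let (3.2) hold, and let $B$ be given by (3.3). Then*

$$\Gamma_{nk}(M)\leqslant\Gamma_n(I-B)\leqslant(16\delta)^n,\qquad n\geqslant2k. \tag{3.12}$$

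**Proof.** The first inequality is (2.5). For the second we may assume $\delta<\frac1{16}$, since $\Gamma_n\leqslant1$. Let $T=B/(2\delta)$. By Lemma 3.1, $\rho(T)\leqslant\frac12$, and for $h\in V$

$$(h,Qh)=\sum_{j=0}^\infty\|T^jh\|^2\leqslant\Big(1+\sum_{j=1}^\infty j^24^{-j}\Big)\|h\|^2=\tfrac{47}{27}\|h\|^2.$$

Thus $Q$ has at most $k$ eigenvalues greater than 2. The statement about $B^*$ in Lemma 3.1 gives the same for $P$.

Let $\chi$ be the polynomial of Lemma 3.2. Then

$$|\chi(1/(2\delta))|\geqslant(1/(2\delta)-1)^n\geqslant(4\delta)^{-n}.$$

Hence $q(\lambda)=\chi((1-\lambda)/(2\delta))/\chi(1/(2\delta))$ belongs to $\pi_n$ and satisfies $\|q(I-B)\|\leqslant4^n(4\delta)^n$. □

## 4. Error bounds for fixed weights

To apply Theorem 3.3 we need a point at which a small residual also has small derivatives. Such points exist because the residual of a least squares problem is a rational function of the data.

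### 4.1. *Random initial residuals*

We say that $F:\mathbb R^a\to\mathbb R^b$ is rational of degree at most $d$ if its components are $f_i/g$, where the $f_i$ and $g\not\equiv0$ are real polynomials of degree at most $d$. The following lemma is a version for such maps of an anticoncentration inequality of Kane [11], whose rotation argument we use.

**Lemma 4.1.** *Let $F$ be rational of degree at most $d$, $d\geqslant1$, let $X$ be a standard Gaussian vector in $\mathbb R^a$, and let $0<\eta<1$. Put $\Lambda=10^4d^2/\eta$. Then, with probability at least $1-\eta$,*

$$\|DF(X)\|_F\leqslant\Lambda\|F(X)\|,\qquad\|D^2F(X)\|_F\leqslant\Lambda^2\|F(X)\|. \tag{4.1}$$

**Proof.** Let $Y\in\mathbb R^a$ and $Z\in\mathbb R^b$ be standard Gaussian vectors, independent of each other and of $X$. Put

$$X_t=X\cos t+Y\sin t,\qquad\phi(t)=(Z,F(X_t)).$$

Almost surely $g(X)\neq0$. Then either $\phi\equiv0$, or $\phi$ is a quotient of two nonzero polynomials in $\mathrm e^{\mathrm it}$ of degree at most $2d$. In the second case there are at most $4d$ points $w_j$ such that, for all but finitely many $t\in[0,2\pi)$,

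$$|\phi'(t)|\leqslant|\phi(t)|\sum_j|\mathrm e^{\mathrm it}-w_j|^{-1}.$$

Thus $|\phi'(t)|>\mu|\phi(t)|$ forces $|\mathrm e^{\mathrm it}-w_j|<4d/\mu$ for some $j$. A disk of radius $\tau$ contains a fraction at most $\tau$ of the unit circle. The fraction of such $t$ is therefore at most $16d^2/\mu$. For each $t$ the pair $(X_t,\mathrm dX_t/\mathrm dt)$ has the same distribution as $(X,Y)$. By Fubini's theorem,

$$\Pr\{|(Z,DF(X)Y)|>\mu|(Z,F(X))|\}\leqslant16d^2/\mu. \tag{4.2}$$

Now fix $X$ and put $\xi=(Z,DF(X)Y)$. Then $\mathrm E\xi^2=\|DF(X)\|_F^2$ and $\mathrm E\xi^4\leqslant9\|DF(X)\|_F^4$. By the Paley–Zygmund inequality, $|\xi|\geqslant\frac12\|DF(X)\|_F$ with probability at least $\frac1{16}$. Also $|(Z,F(X))|\leqslant3\|F(X)\|$ with probability at least $0.99$. So whenever $\|DF(X)\|_F>6\mu\|F(X)\|$, the event in (4.2) has conditional probability at least $\frac1{20}$. Taking $\mu=\Lambda/6$, we obtain

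$$\Pr\{\|DF(X)\|_F>\Lambda\|F(X)\|\}\leqslant1920\,d^2/\Lambda. \tag{4.3}$$

The map $DF$ is rational of degree at most $2d$. Applying (4.3) to both $F$ and $DF$, we see that (4.1) fails with probability at most $9600\,d^2/\Lambda<\eta$. □

We now state the first main result. It concerns RRE applied with common weights to the sequences $x_{j+1}=Ax_j+u$ and $y_{j+1}=A^Ty_j+v$, where $x_0=y_0=0$. Up to complex conjugation, these generate the two Krylov subspaces that are associated in [18] with the topological epsilon algorithm and the Lanczos method.

**Theorem 4.2.** *Let $C$ be any nonsingular $N\times N$ matrix, $k\geqslant1$ and $0<\eta<1$. Let the real and imaginary parts of the entries of $u,v\in\mathbb C^N$ be independent standard normal variables. Let $p\in\pi_k$ attain*

$$r_k=\min_{p\in\pi_k}\big(\|p(C)u\|^2+\|p(C^T)v\|^2\big)^{1/2}, \tag{4.4}$$

*and put $\delta=c_1k^4\eta^{-2}r_k$. Then, with probability at least $1-\eta$, both of the following hold.*

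(a) *$\rho(p(C))\leqslant\delta$, and there is a subspace of codimension at most $k$ on which $\|p(C)^nh\|\leqslant n\delta^n\|h\|$ for all $n\geqslant1$.*

(b) *$\Gamma_{nk}(C)\leqslant\Gamma_n(I-p(C))\leqslant(16\delta)^n$ for all $n\geqslant2k$.*

**Proof.** Let $M=C\oplus C^T$ and $z_0=(u,v)$. Almost surely the minimal polynomial of $M$ with respect to $z_0$ is the minimal polynomial of $C$. If its degree is at most $k$, then $p(C)=0$ and there is nothing to prove.

Otherwise $r_k>0$ almost surely. The Gram determinant $g(z)$ of $Mz,\dots,M^kz$ is then a nonzero real polynomial of degree $2k$ in the real and imaginary parts of $z$. Where $g(z)\neq0$, the minimizer $p_z\in\pi_k$ of $\|p(M)z\|$ is unique and depends smoothly on $z$. By Cramer's rule, $G(z)=p_z(M)z$ is rational of degree at most $2k+1$.

Since $\|G(z_0)\|=r_k$, Lemma 4.1 shows that (3.2) holds with probability at least $1-\eta$ if $c_1=81\cdot10^8$. Now (a) follows from Lemma 3.1, on intersecting $V$ with $\mathbb C^N\oplus\{0\}$. Part (b) follows from Theorem 3.3 and Lemma 2.1. □

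**Remark.** The number $r_k$ is an absolute residual norm, and the initial residual has norm about $2\sqrt N$. This is the only way in which $N$ enters. In the opposite direction, $\mathrm Er_k^2\leqslant4N\Gamma_k(C)^2$.

A residual polynomial computed for one vector is reused in the hybrid method of Nachtigal, Reichel and Trefethen [16] and in the polynomial preconditioner studied by Loe and Morgan [12]. Theorem 4.2 gives a guarantee for such reuse when the polynomial is computed from (4.4) and $16\delta<1$. By (a), cycling with the weights frozen converges from every initial vector. By (b), $n\geqslant2k$ steps of GMRES on the preconditioned system reduce its residual by the factor $(16\delta)^n$, for every right hand side and however nonnormal $C$ may be.

### 4.2. *Worst-case initial residuals*

Theorem 4.2 already gives a bound like (1.2) with $k^4\sqrt N$ in place of $k^6$. To remove $N$, we shall confine the dependence of $p_z$ on $z$ to a subspace of dimension $O(k^3)$. We write $|p|$ for the Euclidean norm of the coefficient vector of $p$.

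**Lemma 4.3.** *Let $M$ be any square matrix and let $\psi>\psi_k(M)$. There is a bounded set $\mathcal P\subset\pi_k$ with the following properties.*

(a) *For every $z$ there is $p\in\mathcal P$ with $\|p(M)z\|\leqslant\sqrt2\,\psi\|z\|$.*

(b) *For every $p\in\mathcal P$ there is a subspace of codimension at most $2(k+1)^2$ on which $\|p(M)h\|\leqslant\sqrt2\,\psi\|h\|$.*

**Proof.** Take $\psi'$ with $\psi_k(M)<\psi'<\psi$. By compactness, finitely many of the open sets $\{y:\|p(M)y\|<\psi'\}$, $p\in\pi_k$, cover the unit sphere. Hence there is $\alpha>0$ such that

$$\min_{p\in\pi_k}\big(\|p(M)y\|^2+\alpha|p|^2\|y\|^2\big)\leqslant\psi^2\|y\|^2\quad\text{for all }y. \tag{4.5}$$

For each unit vector $z$ we shall find $p$ with $\alpha|p|^2\leqslant\psi^2$ that satisfies the inequalities in (a) and (b). These polynomials form $\mathcal P$.

For any $y$ let

$$L(y)=\{h:\ (M^ih,M^jy)=0,\ 0\leqslant i,j\leqslant k\}.$$

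This subspace has codimension at most $(k+1)^2$. If $L(z)=\{0\}$, take the minimizer in (4.5) for $y=z$, and take the zero subspace in (b). Otherwise define, for unit vectors $h\in L(z)$,

$$\Phi_h(p)=\|p(M)z\|^2+\|p(M)h\|^2+2\alpha|p|^2,\qquad m(h)=\min_{p\in\pi_k}\Phi_h(p).$$

By (4.5) with $y=z+h$, we have $m(h)\leqslant2\psi^2$. Since $\Phi_h$ is positive definite, its minimizer is unique and continuous in $h$. Choose $h$ to maximize $m(h)$, and let $p$ be the corresponding minimizer. Then $\alpha|p|^2\leqslant\psi^2$, and both $\|p(M)z\|$ and $\|p(M)h\|$ are at most $\sqrt2\,\psi$.

Let $h'$ be a unit vector in $L(z)\cap L(h)$. For $0<t<1$, the vector $h_t=\sqrt{1-t}\,h+\sqrt t\,h'$ is a unit vector in $L(z)$, and

$$\Phi_{h_t}(q)=\Phi_h(q)+t\big(\|q(M)h'\|^2-\|q(M)h\|^2\big),\qquad q\in\pi_k.$$

If $p_t$ minimizes $\Phi_{h_t}$, then $\Phi_{h_t}(p_t)\leqslant m(h)\leqslant\Phi_h(p_t)$. Hence $\|p_t(M)h'\|\leqslant\|p_t(M)h\|$. Letting $t\to0$, we get $\|p(M)h'\|\leqslant\sqrt2\,\psi$. Thus (b) holds on $L(z)\cap L(h)$. □

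We can now prove the second main result.

**Theorem 4.4.** *There is an absolute constant $c$ such that, for all $k\geqslant1$ and $n\geqslant2k$,*

$$\Gamma_{nk}(M)\leqslant\big(ck^6\psi_k(M)\big)^n\quad\text{for every skew-Hamiltonian }M, \tag{4.6}$$

$$\Gamma_{nk}(C)\leqslant\big(ck^6\psi_k^{(2)}(C)\big)^n\quad\text{for every nonsingular }C. \tag{4.7}$$

**Proof.** By Lemma 2.1 it suffices to prove (4.6). Fix $\psi>\psi_k(M)$, and let $\mathcal P$ be as in Lemma 4.3. Its linear span has some dimension $d\leqslant k+1$. Choose $p_1,\dots,p_d\in\mathcal P$ whose determinant, in a fixed basis of this span, has at least half the supremal modulus. By Cramer's rule and evaluation at 0, every $p\in\mathcal P$ has the form

$$p=\sum_{i=1}^da_ip_i,\qquad|a_i|\leqslant2,\qquad\sum_{i=1}^da_i=1. \tag{4.8}$$

Let $E^\perp$ be the intersection of the subspaces that Lemma 4.3(b) assigns to $p_1,\dots,p_d$. Then $\dim E\leqslant2(k+1)^3$, and

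$$\Big\|\sum_{i=1}^da_ip_i(M)h\Big\|\leqslant\sqrt{2(k+1)}\;\psi\,\|a\|\,\|h\|,\qquad a\in\mathbb C^d,\ h\in E^\perp. \tag{4.9}$$

For $z\in E$, let $a(z)$ minimize

$$\Big\|\sum_{i=1}^da_ip_i(M)z\Big\|^2+\psi^2\|a\|^2\quad\text{subject to}\quad\sum_{i=1}^da_i=1.$$

Put $p_z=\sum_ia_i(z)p_i\in\pi_k$ and $F(z)=(p_z(M)z,\ \psi a(z))$. By Lemma 4.3(a) and (4.8),

$$\|F(z)\|^2\leqslant\psi^2\big(2\|z\|^2+4(k+1)\big). \tag{4.10}$$

After elimination of $a_d$, the normal equations form a positive definite system of order $d-1\leqslant k$. Its coefficients and right hand side are polynomials of degree at most 2 in the real coordinates of $z$. Thus $F$ is smooth on $E$ and rational of degree at most $2k+1$.

A standard Gaussian vector in $E$, regarded as a real space, has squared norm at most $16(k+1)^3$ with probability at least $\frac34$. Combining this with (4.10) and with Lemma 4.1 for $\eta=\frac12$, we find a point $z_0\in E$ such that

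$$\|F(z_0)\|,\ \|DF(z_0)\|,\ \|D^2F(z_0)\|\leqslant c_2k^{11/2}\psi. \tag{4.11}$$

(If $E=\{0\}$, take $z_0=0$.)

Extend the rule to the whole space by $p_{z+h}=p_z$ for $z\in E$, $h\in E^\perp$. The residual (3.1) is then

$$G(z+h)=p_z(M)z+\sum_{i=1}^da_i(z)p_i(M)h.$$

The first term is a component of $F$. The second is bilinear in $a(z)$ and $h$, and vanishes for $h=0$. At $z=z_0$, $h=0$, its first and second derivatives involve only $a(z_0)$ and $Da(z_0)$. By (4.9) their norms are at most $\sqrt{2(k+1)}\,\|F(z_0)\|$ and $2\sqrt{2(k+1)}\,\|DF(z_0)\|$ respectively.

By (4.11), therefore, (3.2) holds with $\delta=c_3k^6\psi$. We apply Theorem 3.3 and let $\psi$ decrease to $\psi_k(M)$. This proves (4.6) with $c=16c_3$. □

By (2.4), $n$ cycles of RRE on two sequences, with the weights recomputed in each cycle, guarantee the factor $(\psi_k^{(2)})^n$. Theorem 4.4 says that, once $n\geqslant2k$, a single set of weights achieves this for all initial residuals at once, up to a factor $ck^6$ per cycle.

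In terms of iteration counts the result reads as follows.

**Corollary 4.5.** *Let $C$ be nonsingular and $0<\varepsilon\leqslant\frac12$. Let $k$ and $m$ be the least positive integers with $\psi_k^{(2)}(C)\leqslant\varepsilon$ and $\Gamma_m(C)\leqslant\varepsilon$. Then*

$$k\leqslant m\leqslant c_4k^2\Big(1+\frac{\log k}{\log(1/\varepsilon)}\Big)^2. \tag{4.12}$$

*If $C$ is skew-Hamiltonian, the same holds with $\psi_k(C)$ in place of $\psi_k^{(2)}(C)$.*

**Proof.** Only the upper bound needs proof. Let $j$ be the least positive integer with $c(jk)^6\varepsilon^j\leqslant\varepsilon^{1/2}$. Since $\varepsilon^{j-1/2}\leqslant2^{-j/4}\varepsilon^{j/4}$, this inequality holds as soon as $cj^62^{-j/4}\leqslant1$ and $j\geqslant24\log k/\log(1/\varepsilon)$. Hence $j\leqslant c_5(1+\log k/\log(1/\varepsilon))$.

Now apply Theorem 4.4 with $jk$ in place of $k$ and with $n=2jk$. Together with (2.4) it gives $\Gamma_{2j^2k^2}(C)\leqslant\varepsilon^{jk}\leqslant\varepsilon$. □

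## 5. Sharpness of the bounds

We now show that the quadratic delay cannot be avoided for any fixed number of sequences. As in Toh's example [19], the matrix has entries of very different sizes. We also use a property of the matrices of trace zero that is familiar from the theory of reflexive operator spaces; see Azoff [1]. On any proper subspace the identity agrees with such a matrix, although its own trace is not zero.

**Theorem 5.1.** *Let $\ell\geqslant1$, $\kappa=(\ell+1)^2+1$, $k\geqslant\kappa$ and $0<\varepsilon<1$. There is a nonsingular matrix $C$, whose order depends only on $k$ and $\ell$, such that*

$$\psi_k^{(\ell)}(C)\leqslant\varepsilon\qquad\text{and}\qquad\Gamma_m(C)\geqslant1-\varepsilon\quad\text{for all } m\leqslant k^2/\kappa. \tag{5.1}$$

**Proof.** Put

$$R=\ell+1,\quad L=R^2-1,\quad r=\lfloor k/\kappa\rfloor,\quad m=\lfloor k^2/\kappa\rfloor,\quad\zeta=\mathrm e^{2\pi\mathrm i/k}.$$

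Then $L+2=\kappa$ and $m<(r+1)k$. Since $\Gamma_m$ is nonincreasing in $m$, it suffices to treat this $m$. Choose distinct positive numbers $\mu_1,\dots,\mu_{m+1}$ with $|1-\mu_j^k|\leqslant\varepsilon/2$. Let $N_1,\dots,N_L$ be a basis of the $R\times R$ matrices of trace zero. For $\sigma>1$ let

$$C=D_1\oplus\cdots\oplus D_{m+1}\oplus E_1\oplus\cdots\oplus E_r,$$

where

$$D_j=\begin{pmatrix}\mu_j&\sigma^2\\0&\zeta\mu_j\end{pmatrix},\qquad E_j=\begin{pmatrix}\mu_jI&\sigma^2Y_j&\sigma I+\sigma^4\sum_iN_i\\0&\Delta_j&\sigma^2X\\0&0&\mu_jI\end{pmatrix}. \tag{5.2}$$

Here $I$ has order $R$ and, with $\nu_{ij}=\zeta^i\mu_j$ for $1\leqslant i\leqslant L$,

$$\Delta_j=\operatorname{diag}(\nu_{1j}I,\dots,\nu_{Lj}I),\qquad X=(I\,|\cdots|\,I)^T,$$

$$Y_j=\big((\nu_{1j}-\mu_j)N_1\,|\cdots|\,(\nu_{Lj}-\mu_j)N_L\big).$$

Since $L<k$, the numbers $\mu_j$ and $\nu_{ij}$ are all distinct. They are nonzero, so $C$ is nonsingular.

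Let $f$ be a polynomial, and denote its divided differences by square brackets. The off-diagonal entry of $f(D_j)$ is $\sigma^2f[\mu_j,\zeta\mu_j]$. The $(1,2)$ and $(2,3)$ blocks of $f(E_j)$ consist of the matrices

$$\sigma^2(\nu_{ij}-\mu_j)f[\mu_j,\nu_{ij}]N_i\qquad\text{and}\qquad\sigma^2f[\mu_j,\nu_{ij}]I \tag{5.3}$$

respectively. By the identity $(\nu-\mu)f[\mu,\mu,\nu]=f[\mu,\nu]-f'(\mu)$, the $(1,3)$ block is

$$\sigma f'(\mu_j)I+\sigma^4\sum_{i=1}^Lf[\mu_j,\nu_{ij}]N_i. \tag{5.4}$$

We first bound $\psi_k^{(\ell)}(C)$. Let $\ell$ initial residuals be given. For each $j\leqslant r$, their components in the third block of $E_j$ are $\ell$ vectors in $\mathbb C^{\ell+1}$. Choose a unit vector $v_j$ orthogonal to all of them. The matrix $I-Rv_jv_j^*$ has trace zero, so

$$I-Rv_jv_j^*=\sum_{i=1}^La_{ij}N_i,$$

where the $a_{ij}$ are bounded independently of $v_j$. Let $g$ be the Hermite interpolation polynomial determined by

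$$g(0)=0,\qquad g(\mu_j)=g'(\mu_j)=0,\qquad g[\mu_j,\nu_{ij}]=k\mu_j^{k-1}a_{ij}\qquad(i\leqslant L,\ j\leqslant r).$$

There are $1+r\kappa\leqslant k+1$ conditions, so $\deg g\leqslant k$. The coefficients of $g$ are bounded independently of $\sigma$ and of the residuals. Put

$$f(\lambda)=1-\lambda^k+\sigma^{-3}g(\lambda)\in\pi_k.$$

The polynomial $1-\lambda^k$ has the same value at $\mu_j$ and at every $\zeta^i\mu_j$. Hence the blocks (5.3) and the off-diagonal entries of the $f(D_j)$ are $O(\sigma^{-1})$. The diagonal entries of $f(C)$ have modulus at most $\varepsilon/2+O(\sigma^{-3})$. The block (5.4) equals $-\sigma k\mu_j^{k-1}Rv_jv_j^*$, and so it annihilates the corresponding components of all the given residuals. These estimates are uniform in the residuals. Therefore

$$\psi_k^{(\ell)}(C)\leqslant\varepsilon/2+O(\sigma^{-1}). \tag{5.5}$$

We next show that $\Gamma_m(C)\to1$ as $\sigma\to\infty$. Let $f_\sigma\in\pi_m$ attain $\Gamma_m(C)\leqslant1$. Then $|f_\sigma(\mu_j)|\leqslant1$ at $m+1$ points, so the $f_\sigma$ have bounded coefficients. Let $f$ be any limit point as $\sigma\to\infty$.

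The off-diagonal entries of the $f_\sigma(D_j)$ are bounded by 1, and so $f(\mu_j)=f(\zeta\mu_j)$ for $1\leqslant j\leqslant m+1$. Thus $f(\lambda)\equiv f(\zeta\lambda)$. This means that $f(\lambda)=q(\lambda^k)$ for a polynomial $q$, and $\deg q\leqslant r$ because $m<(r+1)k$.

For $f_\sigma$ the block (5.4) has norm at most 1 and trace $R\sigma f_\sigma'(\mu_j)$. Hence $|f_\sigma'(\mu_j)|\leqslant1/\sigma$, and $f'(\mu_j)=0$ for $1\leqslant j\leqslant r$. So $q'$ has $r$ distinct zeros and degree less than $r$. It follows that $f\equiv1$.

Consequently $\Gamma_m(C)\geqslant|f_\sigma(\mu_1)|\to1$. Together with (5.5), this proves (5.1) for large $\sigma$. □

For $\ell=2$ we have $\kappa=10$. Since $\varepsilon$ may be arbitrarily small for fixed $k$, inequality (4.7) fails for $1\leqslant n\leqslant k/10$, whatever function of $k$ is put in place of $ck^6$. By Lemma 2.1 the same is true of (4.6). For $\varepsilon<\frac12$ the theorem also shows that the factor $k^2$ in (4.12) cannot be replaced by a smaller power of $k$.

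Finally, Lemma 2.1 shows that in the worst case it does not matter whether the second sequence is generated by $A$ or by $A^T$. The following example shows that, with random data, the sequence generated by $A^T$ cannot simply be dropped from Theorem 4.2, whatever delay is allowed.

**Example.** Let $m\geqslant2$, let $e_0,\dots,e_m$ be the standard basis of $\mathbb C^{m+1}$, and let $C=I-A$, where

$$Ae_0=0,\qquad Ae_1=\sigma e_0,\qquad Ae_j=\theta e_{j-1}\quad(2\leqslant j\leqslant m).$$

For a Gaussian vector $u=(\xi_0,\dots,\xi_m)^T$ take the weights

$$\gamma_0=0,\qquad\gamma_1=\frac{-\theta\xi_2}{\xi_1-\theta\xi_2},\qquad\gamma_2=\frac{\xi_1}{\xi_1-\theta\xi_2}.$$

The component of $\gamma_1Au+\gamma_2A^2u$ along $e_0$ vanishes. The other components do not involve $\sigma$ and are almost surely $O(\theta^2)$ as $\theta\to0$. Thus the residual after two steps of RRE tends to zero in probability as $\theta\to0$, uniformly in $\sigma$.

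On the other hand, for arbitrary weights with $\sum_{j=0}^m\gamma_j=1$, the first row of $\sum_j\gamma_jA^j$ is

$$(\gamma_0,\ \sigma\gamma_1,\ \sigma\theta\gamma_2,\ \dots,\ \sigma\theta^{m-1}\gamma_m).$$

Fix $\theta>0$ and let $\sigma\to\infty$. This row can remain bounded only if $\gamma_1,\dots,\gamma_m\to0$, and then $\gamma_0\to1$. Hence $\Gamma_m(C)\to1$, although $m$ is arbitrary.
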